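# MAVFL Revisited: A Short Proof of the Convergence Bound under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tu et al. stated a convergence bound for mobility-aware vehicular federated learning (MAVFL), which combines vehicle selection with sparse training. Their five assumptions do not imply this bound, so any proof must add a hypothesis. In this paper, we give two short proofs of their inequality with every constant unchanged. The first assumes that the gradient and heterogeneity bounds hold for the vehicles actually received, that the masks discard a bounded amount of weight and gradient, and that a smoothness factor is restored in the drift term. It allows any learning rate and replaces the non-decaying leading term by one of order $1/T$. The second takes two lines and adds only an upper limit on the learning rate, which cannot be raised by any constant factor. Four deterministic examples show that the added conditions cannot be dropped.**

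***Index Terms*—Vehicular federated learning, convergence analysis, sparse training, vehicle selection.**

## I. Introduction

Vehicular federated learning (FL) trains a shared model on vehicles that remain connected for a limited time. In the MAVFL scheme of Tu et al. [1], each selected vehicle trains a masked copy of the model, and the server averages the updates that arrive. The main theorem of [1] bounds the average squared gradient norm in terms of the participation and sparsification ratios.

Two obstacles stand in the way of a proof. *Firstly*, the assumptions control heterogeneity over all vehicles, whereas only the received vehicles move the model. *Secondly*, a mask that deletes few coordinates may delete most of a weight vector or of a gradient. Each obstacle produces a counterexample, as does the absence of the smoothness constant from the drift term. The theorem is therefore false as printed, and we prove its conclusion under explicit additional conditions.

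In this paper, we shorten the analysis by following one random received vehicle. The server's step is the mean of that vehicle's step, the local drift is bounded by a variance, and the mask error separates by Pythagoras' theorem. Our contributions are the following.

- We prove the bound of [1] for every learning rate, with a leading term smaller by a factor of at least $T$. This requires conditions on the received vehicles, the masks, and the drift constant (Theorem 1).
- We prove the bound from the original assumptions alone when the learning rate is at most an explicit threshold (Theorem 2).
- We show that none of the added conditions can be omitted and that the threshold is sharp (Section IV).

Section II reviews earlier work. Section III gives the scheme and the theorems, Section IV gives the counterexamples, and Section V concludes. The proofs are in the appendices.

## II. Related Work

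Local stochastic gradient descent (SGD) is commonly analyzed through a virtual averaged model [4], [5]. The closest short nonconvex proof that we know is that of Yu et al. [5], for full participation without masks. It separates the gradient noise, uses independence across workers, and absorbs a remainder through a learning-rate condition. The precursor [2] of MAVFL, also without masks, carries the participation ratio through a second-moment expansion and an inner-product estimate. The journal version [1] adds a divergence lemma quoted from [3]. Its supplementary proof was not available to us, so our comparison is with [2] and [5].

For sparse training, Lin et al. [6] treat pruning as a perturbation of the weights. Zhou et al. [7] handle heterogeneous masks by dividing the parameters into regions, each covered by some client. Mohtashami et al. [8] identify preservation of the gradient norm under masking as a convergence criterion. Persistent errors from biased selection [9] and from submodel training [10] are also known, and our first three examples are instances of these effects.

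Our proof uses the virtual model and the variance bound for local drift from Stich [4], together with the descent argument for biased gradients, as in [11]. In contrast to the federated analyses above, it needs no noise decomposition, independence across vehicles, computation with the participation ratio, or partition into regions. It does not recover the linear speedup of [5], which the bound of [1] does not assert.

## III. MAVFL Scheme and Its Convergence

### A. Considered Scenario

There are $K$ vehicles with differentiable local losses $f_k$ on $\mathbb R^d$. The global loss $F$ is bounded below by $F_{\inf}$. In round $r$, the server selects a set $\mathcal S^r$ and receives updates from $\mathcal N^r\subseteq\mathcal S^r$. The bound of [1] divides by $p^r=|\mathcal N^r|/|\mathcal S^r|$, so we take $0<p^r\le1$.

Vehicle $k$ has a binary mask $\mathbf m_k^r$, which retains the first $\lfloor\alpha_k^r n\rfloor$ weights of each layer of size $n$. As in the bound of [1], the ratios $p^r$ and $\alpha_k^r$ are given numbers.

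### B. MAVFL Procedures

Each round has $E$ local steps, and we number the steps consecutively by $t=1,\dots,T$. The symbols $p^t$ and $\alpha_k^t$ refer to the round containing step $t$.

*1) Local Training:* If round $r$ begins at step $t_0$ with global model $\mathbf w^r$, then during that round

$$\mathbf w_k^{t_0}=\mathbf m_k^r\odot\mathbf w^r,\qquad \mathbf w_k^{t+1}=\mathbf w_k^t-\eta\,\mathbf m_k^r\odot\mathbf g_k^t. \tag{1}$$

Here $\mathbf g_k^t$ has mean $\nabla f_k(\mathbf w_k^t)$ given the past, the current masks, and $\mathcal N^r$. This is automatic for the full local gradients written in [1]. For mini-batches, it expresses the independence of mobility and local computation used in [2].

*2) Model Aggregation:* The server subtracts from $\mathbf w^r$ the average of the received accumulated steps. Following [2], we track this with the virtual model

$$\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t-\frac{\eta}{|\mathcal N^r|}\sum_{k\in\mathcal N^r}\mathbf m_k^r\odot\mathbf g_k^t, \tag{2}$$

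which equals the global model at the start of each round. The initial model is $\bar{\mathbf w}^0=\bar{\mathbf w}^1$, and we write $\Delta=\mathbb E F(\bar{\mathbf w}^0)-F_{\inf}<\infty$.

### C. Convergence Analysis

The hypotheses of [1] are as follows.

*Assumption 1:* $\nabla F$ is $L$-Lipschitz.

*Assumption 2:* $\mathbb E\|\mathbf g_k^t\|^2\le G^2$ for all $k,t$.

*Assumption 3:* The gradient noise has squared norm at most $\sigma^2$.

*Assumption 4:* $\frac1K\sum_k\|\nabla f_k(\mathbf w)-\nabla F(\mathbf w)\|^2\le\epsilon_g^2$ for all $\mathbf w$.

*Assumption 5:* Every local, global, or virtual model $\mathbf w$ satisfies $\mathbb E\|\mathbf w\|^2\le\delta^2$.

The inequality claimed in [1, Theorem 1] is

$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar{\mathbf w}^t)\|^2\le{}&\frac1T\sum_{t=1}^T\frac{2\Delta}{\eta p^t}+2\epsilon_g^2+\eta(\delta^2+G^2)L\\&+\frac{4E^3\gamma^2G^2}{3}+\frac{4L^2\delta^2}{KT}\sum_{k=1}^K\sum_{t=1}^T(1-\alpha_k^t).\end{aligned} \tag{3}$$

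The main text of [1] does not define $\gamma$. It enters through the lemma quoted from [3], in the place of the learning rate. We keep it as a parameter.

Given the whole run, draw a vehicle $\kappa$ uniformly from $\mathcal N^r$. Write $\mathbf m=\mathbf m_\kappa^r$ and $\mathbf m^c=\mathbf 1-\mathbf m$. The symbol $\mathbb E_\kappa$ averages over this draw only, while $\mathbb E$ averages over everything. Our first theorem uses the following replacements for Assumptions 2–5.

*Assumption 6 (received vehicles):* For every $t$,

$$\mathbb E\|\mathbf g_\kappa^t\|^2\le G^2,\qquad \mathbb E\|\nabla f_\kappa(\mathbf w_\kappa^t)-\nabla F(\mathbf w_\kappa^t)\|^2\le\epsilon_g^2.$$

*Assumption 7 (masks):* The sparsification error

$$Q^t=2L^2\,\mathbb E\|\mathbf m^c\odot\bar{\mathbf w}^t\|^2+\mathbb E\|\mathbf m^c\odot\nabla F(\bar{\mathbf w}^t)\|^2$$

satisfies $\sum_tQ^t\le\frac{4L^2\delta^2}{K}\sum_{k,t}(1-\alpha_k^t)$.

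*Lemma 1:* Under Assumption 6,

$$\mathbb E\|\bar{\mathbf w}^t-\mathbf w_\kappa^t\|^2\le\mathbb E\|\mathbf m^c\odot\bar{\mathbf w}^t\|^2+\eta^2(E-1)^2G^2.$$

*Proof:* See Appendix A. □

*Theorem 1:* Under Assumptions 1 and 6, for every $\eta>0$ and arbitrary binary masks,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar{\mathbf w}^t)\|^2\le\frac{2\Delta}{\eta T}+2\epsilon_g^2+\eta LG^2+2L^2\eta^2(E-1)^2G^2+\frac1T\sum_{t=1}^TQ^t. \tag{4}$$

In particular, (3) holds if Assumption 7 also holds and

$$3L^2\eta^2(E-1)^2\le2E^3\gamma^2. \tag{5}$$

*Proof:* See Appendix B. □

*Remark 1:* Assumption 6 holds for any selection rule if its two bounds hold for each vehicle at every point. If each $f_k$ is $L$-smooth, its second bound may be imposed at $\bar{\mathbf w}^t$ instead of $\mathbf w_\kappa^t$ (Appendix B). In that form it follows from Assumptions 2 and 4 when all vehicles are received.

*Remark 2:* The lemma quoted in [1] charges $(1-\alpha)\delta^2$ for the discarded weights. That amount uses half of the allowance in Assumption 7 and leaves half for the discarded gradient. For given ratios, Assumption 7 can always be met by enlarging $\delta$, since $Q^t=0$ when nothing is pruned. The bound (4) does not need this assumption.

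*Remark 3:* Condition (5) always holds for $\gamma=L\eta$, which amounts to restoring a factor $L^2$ in the drift term. For $\gamma=\eta$, it holds whenever $E=1$ or $L^2\le2E/3$.

For small learning rates, the original assumptions suffice.

*Theorem 2:* Under Assumptions 1 and 5, inequality (3) holds for every selection rule, all masks, and every $\gamma$, provided that

$$0<\eta\le\eta_0:=\frac{2\Delta}{(\sqrt{2L\Delta}+2L\delta)^2}. \tag{6}$$

*Proof:* See Appendix C. □

*Remark 4:* Theorem 2 holds because the first term of (3) is at least $2\Delta/\eta$ for every $T$. It reflects slack in (3) and says nothing about training progress. The informative estimate is (4), whose first term vanishes as $T\to\infty$.

## IV. Necessity of the Added Conditions

Each example satisfies Assumptions 1–5, with exact gradients, $F=\frac1K\sum_kf_k$, $F_{\inf}=0$, $p^t=1$, and $\gamma=\eta$. In the first three, $E=1$, so (5) holds and $\bar{\mathbf w}^t$ is the server's model.

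### A. Impact of Vehicle Selection

Let $d=1$ and $K\ge3$, use no pruning, and set

$$F=\tfrac12(w+1)^2,\qquad f_1=F-2w,\qquad f_k=F+\frac{2w}{K-1}\quad(k\ge2).$$

Always select vehicle 1 alone, and start from $s-1$ with $0\le s\le1$. For $0<\eta<1$,

$$\bar w^t=1-(2-s)(1-\eta)^{t-1}\in[-1,1].$$

We may take $L=\delta=1$, $G=3$, and $\epsilon_g^2=4/(K-1)$, and we have $\Delta=s^2/2$. As $T\to\infty$, the left side of (3) tends to $4$. The right side equals

$$\frac{s^2}{\eta}+\frac8{K-1}+10\eta+12\gamma^2. \tag{7}$$

For $s=0$, $K=9$, and $\eta=0.1$, this is $2.12$, so (3) fails. It also fails if $\gamma$ is read as $L\eta$ or as the aggregation weight $1/K$. Since $Q^t=0$, Assumption 6 cannot be omitted from Theorem 1.

Next, fix $c>1$ and take $\eta=c\eta_0=cs^2/(s+2)^2$ with small $s>0$. As $s\to0$ and $K\to\infty$, (7) tends to $4/c<4$. Hence Theorem 2 is false with $c\eta_0$ in place of $\eta_0$.

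### B. Impact of Discarded Weights

Use one layer of $d$ weights with $\alpha=1-1/d$, so that only the last weight $y$ is pruned. Call the first weight $x$. Let $K=1$, $d=1000$, $\eta=10^{-3}$, and $F=\frac12(x-0.1y)^2$. Start from $(x,y)=(0.1,1)$, with the other weights zero.

The vehicle evaluates gradients at $y=0$, so $x$ decreases to $0$ while the server keeps $y=1$. We have $\Delta=\epsilon_g=0$, $L=\delta^2=1.01$, and $G^2=0.0101$. The left side of (3) tends to $0.0101$, whereas the right side is below $0.0052$.

Assumption 6 holds, and the gradient part of $Q^t$ is at most $10^{-4}$, within the allowance. Thus the weight part of Assumption 7 cannot be omitted. The example also violates [1, Lemma 1], whose two sides are $1$ and approximately $0.002$.

### C. Impact of Discarded Gradients

Use the same kind of mask with $d=100$. Let $K=2$, $\eta=0.01$, $F=\frac12(x+2y)^2$, $f_1=F-x$, and $f_2=F+x$. Start from zero and always select vehicle 1 alone.

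Then $y$ stays at $0$ and $x$ increases to $1$. We have $\Delta=0$, $L=5$, $\delta=\epsilon_g=1$, and $G^2=8$. The left side of (3) tends to $5$, whereas the right side is below $3.5$.

Assumption 6 holds and every discarded weight is zero. Thus the gradient part of Assumption 7 cannot be omitted.

### D. Impact of the Drift Constant

Let $d=1$ and $F(w)=\int_0^w\varphi$. Here $\varphi$ is continuous, constant on each side of $[-1,21]$, and linear between the consecutive points

$$(-1,-1),\ (0,0),\ (1,\tfrac12),\ (9,\tfrac12),\ (10,-2),\ (11,\tfrac12),\ (21,1).$$

Then $F\ge0$ and $L=5/2$. Let $f_1=F-w$ and $f_2=F+w$. Run both vehicles from zero for one round without pruning, with $T=E$ and $\eta=0.01$.

Both update maps are increasing, so the local models converge monotonically to $21$ and $-1$ as the number of steps grows. Assumptions 1–7 hold with $\Delta=0$, $\epsilon_g=1$, $G=3$, and $\delta=21$. The virtual model tends to $10$, where $\varphi^2=4$. Fix $E$ so large that the left side of (3) exceeds $3$.

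Now multiply all losses by $c$ and divide $\eta$ by $c$, which leaves the trajectories unchanged. The left side exceeds $3c^2$, while the right side is $2.225c^2$ plus a constant independent of $c$. Hence (3) fails for large $c$, and (5) cannot be omitted.

## V. Conclusion

We have proved the MAVFL bound with its original constants in two settings: for all learning rates under Assumptions 1, 6, and 7 and condition (5), and under the original assumptions when $\eta\le\eta_0$. Without an added condition the bound is false. The estimate (4) suggests judging a selection and masking rule by the heterogeneity of the received vehicles and by the norms of the weights and gradients it discards.

## Appendix A: Proof of Lemma 1

Let $\mathbf s=\sum_{\tau=t_0}^{t-1}\mathbf m\odot\mathbf g_\kappa^\tau$, a sum of at most $E-1$ terms. By (1) and (2), $\mathbf w_\kappa^t=\mathbf m\odot\mathbf w^r-\eta\mathbf s$ and $\bar{\mathbf w}^t=\mathbf w^r-\eta\mathbb E_\kappa\mathbf s$. Hence

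$$\bar{\mathbf w}^t-\mathbf w_\kappa^t=\mathbf m^c\odot\bar{\mathbf w}^t+\eta\,\mathbf m\odot(\mathbf s-\mathbb E_\kappa\mathbf s).$$

The two summands are orthogonal, and $\mathbb E\|\mathbf s-\mathbb E_\kappa\mathbf s\|^2\le\mathbb E\|\mathbf s\|^2\le(E-1)^2G^2$. □

## Appendix B: Proof of Theorem 1

Integrating Assumption 1 along a segment gives the standard inequality

$$F(\mathbf w+\mathbf u)\le F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf u\rangle+\tfrac L2\|\mathbf u\|^2. \tag{8}$$

Put $\mathbf a=\nabla F(\bar{\mathbf w}^t)$ and $\mathbf h=\nabla f_\kappa(\mathbf w_\kappa^t)$. The step in (2) is $-\eta\mathbb E_\kappa[\mathbf m\odot\mathbf g_\kappa^t]$, whose mean square is at most $\eta^2G^2$ by Jensen's inequality. Thus (8) and unbiasedness give

$$2\,\mathbb E\langle\mathbf a,\mathbf m\odot\mathbf h\rangle\le\frac2\eta\,\mathbb E\big[F(\bar{\mathbf w}^t)-F(\bar{\mathbf w}^{t+1})\big]+\eta LG^2. \tag{9}$$

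Completing the square, splitting the coordinates by $\mathbf m$, and inserting $\nabla F(\mathbf w_\kappa^t)$ give

$$\begin{aligned}\|\mathbf a\|^2-2\langle\mathbf a,\mathbf m\odot\mathbf h\rangle&\le\|\mathbf a-\mathbf m\odot\mathbf h\|^2\le\|\mathbf m^c\odot\mathbf a\|^2+\|\mathbf a-\mathbf h\|^2\\&\le\|\mathbf m^c\odot\mathbf a\|^2+2L^2\|\bar{\mathbf w}^t-\mathbf w_\kappa^t\|^2+2\|\nabla F(\mathbf w_\kappa^t)-\mathbf h\|^2.\end{aligned} \tag{10}$$

By Lemma 1 and Assumption 6, the last line has expectation at most $Q^t+2L^2\eta^2(E-1)^2G^2+2\epsilon_g^2$. Add (9) and average over $t$. The loss differences telescope to at most $\Delta$, which proves (4).

Finally, $p^t\le1$, condition (5), and Assumption 7 bound each term of (4) by the corresponding term of (3). □

For the variant in Remark 1, insert $\nabla f_\kappa(\bar{\mathbf w}^t)$ in (10) instead of $\nabla F(\mathbf w_\kappa^t)$.

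## Appendix C: Proof of Theorem 2

Taking $\mathbf u=-\nabla F(\mathbf w)/L$ in (8) gives the familiar estimate

$$\|\nabla F(\mathbf w)\|^2\le2L\,(F(\mathbf w)-F_{\inf}). \tag{11}$$

By Minkowski's inequality, Assumptions 1 and 5, and (6), every $t$ satisfies

$$\big(\mathbb E\|\nabla F(\bar{\mathbf w}^t)\|^2\big)^{1/2}\le\sqrt{2L\Delta}+L\big(\mathbb E\|\bar{\mathbf w}^t-\bar{\mathbf w}^0\|^2\big)^{1/2}\le\sqrt{2L\Delta}+2L\delta\le\sqrt{2\Delta/\eta}.$$

The right side of (3) is at least $2\Delta/\eta$. □

*Note on indexing:* One could instead let $\bar{\mathbf w}^t$ in (3) denote the model after step $t$. Theorem 2 and the examples are unaffected. The same bounds as in Theorem 1 then hold when $\eta L\le1$, because by (11) the term $\frac2\eta(\mathbb EF(\bar{\mathbf w}^{T+1})-F_{\inf})$ dropped in telescoping covers the final squared gradient.

## References

[1] H. Tu, W. Wu, L. Chen, L. Li, X. Chen, and X. Shen, "FL in motion: Accelerating FL via mobility-aware vehicle selection and sparse training," *IEEE Trans. Mobile Comput.*, 2026, doi: 10.1109/TMC.2026.3654937.

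[2] H. Tu, L. Chen, Z. Li, X. Chen, and W. Wu, "Mobility-aware federated learning: Multi-armed bandit based selection in vehicular network," 2024, *arXiv:2410.10451*.

[3] Z. Jiang et al., "Computation and communication efficient federated learning with adaptive model pruning," *IEEE Trans. Mobile Comput.*, vol. 23, no. 3, pp. 2003–2021, 2024.

[4] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019.

[5] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *Proc. AAAI*, 2019.

[6] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," 2020, *arXiv:2006.07253*.

[7] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "On the convergence of heterogeneous federated learning with arbitrary adaptive online model pruning," 2022, *arXiv:2201.11803*.

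[8] A. Mohtashami, M. Jaggi, and S. U. Stich, "Masked training of neural networks with partial gradients," in *Proc. AISTATS*, 2022.

[9] Y. J. Cho, J. Wang, and G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," 2020, *arXiv:2010.01243*.

[10] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," 2023, *arXiv:2306.16484*.

[11] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.
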